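# A short proof of the central limit theorem and variance bounds for the λ-FMadogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 2 of [Ms] concerns i.i.d. pairs with continuous margins and an extreme value copula that is $C^1$ on the open unit square. It asserts that the empirical λ-FMadogram is asymptotically normal, and it bounds the limiting variance on both sides. We give an elementary proof that uses no empirical process, Stieltjes integration by parts or U-statistic. The upper bound is proved as printed and in a sharper form. The lower bound is false as printed. We prove it with its misprints corrected, and find that it is then never positive. The proof of normality extends to data missing completely at random.

**Condition 1.** *The pairs $(X_t,Y_t)$, $t\ge1$, are independent copies of $(X,Y)$, which has continuous margins $F,G$ and copula $C$. The partial derivatives $\dot C_1,\dot C_2$ exist and are continuous on $(0,1)^2$.*

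**Definition 1.** *Let $\mu=1-\lambda$, and let $\hat F_T,\hat G_T$ be the empirical margins. The λ-FMadogram and its estimator are*

$$\nu(\lambda)=\tfrac12\mathbb E|F^\lambda(X)-G^\mu(Y)|,\qquad \hat\nu_T(\lambda)=\frac1{2T}\sum_{t=1}^T|\hat F_T^\lambda(X_t)-\hat G_T^\mu(Y_t)|.$$

*Let $B_C$ be the centered Gaussian process with covariance $C(u\wedge u',v\wedge v')-C(u,v)C(u',v')$, and set*

$$N_C(u,v)=B_C(u,v)-\dot C_1(u,v)B_C(u,1)-\dot C_2(u,v)B_C(1,v),\qquad \sigma^2=\operatorname{Var}\int_0^1N_C(x^{1/\lambda},x^{1/\mu})\,dx.$$

For $\lambda\in\{0,1\}$ we have $\hat\nu_T-\nu=-1/(4T)$, so the limit is degenerate and all the bounds below vanish. From now on $0<\lambda<1$.

The asymptotic normality of $\hat\nu_T$ goes back to [NGCD09]. Multivariate and functional versions, with reciprocal exponents, are in [MPN+17] and [BDLT22]. These proofs and that of [Ms] rest on the weak convergence of the empirical copula process or its hybrid version ([FRW04], [Seg12], [Seg14]).

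We use instead that a sum of a function of one rank is deterministic. Functions of one variable can therefore be subtracted from the score $\frac12|x-y|$ at no cost. We choose them so that the estimation of the margins has no first-order effect.

Write $U=F(X)$, $V=G(Y)$, $Z=(S,R)=(U^\lambda,V^\mu)$ and $\hat Z_t=(\hat S_t,\hat R_t)=(\hat F_T^\lambda(X_t),\hat G_T^\mu(Y_t))$. Define

$$\pi_i(x)=\dot C_i(x^{1/\lambda},x^{1/\mu})\in[0,1],\qquad g_i(x)=\int_0^x\big(\pi_i-\tfrac12\big),$$

$$\psi(x,y)=\tfrac12|x-y|-g_1(x)-g_2(y)=x\vee y-\int_0^x\pi_1-\int_0^y\pi_2. \tag{1}$$

The function $\psi$ is 1-Lipschitz in each variable, and differentiable on $(0,1)^2$ off the diagonal.

The conditional distribution function of $V$ given $U=u$ is $\dot C_1(u,\cdot)$, which is continuous. Hence $S\ne R$ almost surely, and $\mathbb P(R<S\mid S)=\pi_1(S)$. Since $\partial_1\psi(Z)=1_{\{R<S\}}-\pi_1(S)$, and symmetrically for $\partial_2\psi$,

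$$\mathbb E[\partial_1\psi(Z)\mid S]=0,\qquad \mathbb E[\partial_2\psi(Z)\mid R]=0. \tag{2}$$

**Lemma 1.** *Under Condition 1, $T^{-1/2}\sum_{t=1}^T\{\psi(\hat Z_t)-\psi(Z_t)\}\to0$ in $L^1$.*

*Proof.* Let $\Delta_t=\hat Z_t-Z_t$, and let $\|\cdot\|$ be the $\ell^1$ norm. By the law of large numbers, $\Delta_1\to0$ almost surely. Given $Z_1$, the variable $T\hat F_T(X_1)-1$ is binomial with parameters $T-1$ and $U_1$, so $\mathbb E[(\hat F_T(X_1)-U_1)^2\mid Z_1]\le1/T$. The same holds for the second margin. As $|v^\lambda-u^\lambda|\le u^{\lambda-1}|v-u|$ for $u,v>0$,

$$\mathbb E\big[\|\Delta_1\|^2\mid Z_1\big]^{1/2}\le K/\sqrt T,\qquad\text{where } K=U_1^{\lambda-1}+V_1^{\mu-1}\text{ is integrable.} \tag{3}$$

Write

$$\psi(\hat Z_t)-\psi(Z_t)=\nabla\psi(Z_t)\cdot\Delta_t+\omega_t\|\Delta_t\|,$$

with $\omega_t=0$ when $\Delta_t=0$. Then $|\omega_t|\le2$. Moreover $\omega_1\to0$ almost surely, because $\psi$ is almost surely differentiable at $Z_1$. Exchangeability, the conditional Cauchy–Schwarz inequality, (3) and dominated convergence give

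$$\mathbb E\Big|T^{-1/2}\sum_t\omega_t\|\Delta_t\|\Big|\le\sqrt T\,\mathbb E\big[|\omega_1|\,\|\Delta_1\|\big]\le\mathbb E\big[K\,\mathbb E[\omega_1^2\mid Z_1]^{1/2}\big]\to0 .$$

For the linear term, condition on $S_1,\dots,S_T$. The differences $\hat S_t-S_t$ become constants. The variables $\partial_1\psi(Z_t)$ are then independent, bounded by 1, and centered by (2). Therefore

$$\mathbb E\Big(T^{-1/2}\sum_t\partial_1\psi(Z_t)(\hat S_t-S_t)\Big)^2\le\mathbb E(\hat S_1-S_1)^2\to0 .$$

The second coordinate is treated in the same way. □

**Proposition 1.** *Under Condition 1, $\sqrt T(\hat\nu_T(\lambda)-\nu(\lambda))\rightsquigarrow\mathcal N(0,\sigma^2)$. Moreover $\sigma^2=\operatorname{Var}\Xi$, where*

$$\Xi=\int_0^1\big(1_{\{S\vee R\le x\}}-\pi_1(x)1_{\{S\le x\}}-\pi_2(x)1_{\{R\le x\}}\big)\,dx. \tag{4}$$

*Proof.* Almost surely $\sum_tg_1(\hat S_t)=\sum_{k=1}^Tg_1((k/T)^\lambda)$. This Riemann sum is within $\frac12$ of $T\,\mathbb Eg_1(S)$, because $u\mapsto g_1(u^\lambda)$ has total variation at most $\frac12$. The same holds for $g_2$. By (1),

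$$\sqrt T(\hat\nu_T-\nu)=T^{-1/2}\sum_t\{\psi(\hat Z_t)-\mathbb E\psi(Z)\}+O(T^{-1/2}).$$

Lemma 1 and the classical central limit theorem give the limit $\mathcal N(0,\operatorname{Var}\psi(Z))$.

By (1) again, $\Xi+\psi(Z)$ is constant. Finally, the process $1_{\{U\le u,V\le v\}}$ has the same covariance as $B_C$, so $\operatorname{Var}\Xi=\sigma^2$ by Fubini's theorem. □

**Remark 1.** Linearizing a rank statistic is classical, and $g_1,g_2$ are the usual marginal corrections [RSvZ72]. That ranks may replace the true margins when the score is orthogonal to them is also a known principle; see [HNW14] and [SvdAW14] for Gaussian copulas. The simplification here comes from subtracting the corrections *before* linearizing. The linear term then vanishes by a conditional variance bound, and no double sum has to be projected.

Now let $C$ be an extreme value copula:

$$C(e^{-x},e^{-y})=e^{-\ell(x,y)},\qquad \ell(x,y)=(x+y)A\Big(\frac y{x+y}\Big),$$

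where $A$ is convex and $w\vee(1-w)\le A(w)\le1$. Condition 1 makes $A$ differentiable on $(0,1)$. With $w=y/(x+y)$, the partial derivatives of $\ell$ are $A(w)-wA'(w)$ and $A(w)+(1-w)A'(w)$. They are nonnegative because $C$ is nondecreasing. They are at most 1 because they are the values at 0 and 1 of a tangent to $A$. Put

$$a=A(\lambda),\qquad q=\lambda\mu,\qquad b=a+q,\qquad \gamma(r)=\frac r{2b-r},$$

$$(r_0,r_1,r_2)=(a,\mu,\lambda),\qquad (k_1,k_2)=(\kappa,\zeta)=\big(a-\lambda A'(\lambda),\ a+\mu A'(\lambda)\big).$$

Then

$$0\le k_i\le1,\qquad k_1r_1+k_2r_2=a,\qquad \pi_i(x)=k_i\,x^{(a-r_i)/q}. \tag{5}$$

All sums over $i$ below run over $i=1,2$.

**Lemma 2.** *Under Condition 1, for an extreme value copula,*

$$\sigma^2\le\mathcal U^*:=\frac{q^2}{b^2}\Big[\gamma(a)-\sum_ik_i(2-k_i)\gamma(r_i)+\frac{2\kappa\zeta q}a\Big].$$

*Proof.* For $s\ge0$, let $E_1(s)=\{S\le e^{-qs}\}$, $E_2(s)=\{R\le e^{-qs}\}$ and $E_0(s)=E_1(s)\cap E_2(s)$. Then $\mathbb P(E_j(s))=e^{-r_js}$. Substituting $x=e^{-qs}$ in (4) and using (5), we get

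$$\Xi=\frac qb(W_0-\kappa W_1-\zeta W_2),\qquad W_j=\int_0^\infty\frac{1_{E_j(s)}}{\mathbb P(E_j(s))}\,be^{-bs}\,ds.$$

Let $\xi,\xi'$ be independent exponential variables of rate $b$. By Fubini's theorem,

$$\operatorname{cov}(W_j,W_l)=\mathbb E\rho_{jl}(\xi,\xi')-1,\qquad \rho_{jl}(s,s')=\frac{\mathbb P(E_j(s)\cap E_l(s'))}{\mathbb P(E_j(s))\,\mathbb P(E_l(s'))}.$$

For $j=0,1,2$ and $i=1,2$,

$$\rho_{jj}=e^{r_j(s\wedge s')},\qquad \rho_{12}\le e^{(\mu s)\wedge(\lambda s')},\qquad \rho_{0i}\ge e^{r_i(s\wedge s')}.$$

The first relation holds because the events $E_j(s)$ are nested. The second is $\mathbb P(E\cap E')\le\mathbb P(E)\wedge\mathbb P(E')$. The third follows from $\partial_i\ell\le1$: for $i=1$,

$$-\log\mathbb P(E_0(s)\cap E_1(s'))=\ell\big(\mu(s\vee s'),\lambda s\big)\le as+\mu(s'-s)_+,$$

and $i=2$ is symmetric.

For $0<\alpha,\beta<b$, the variable $(\alpha\xi)\wedge(\beta\xi')$ is exponential of rate $b/\alpha+b/\beta$, so

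$$\mathbb Ee^{(\alpha\xi)\wedge(\beta\xi')}-1=(b/\alpha+b/\beta-1)^{-1}.$$

This gives

$$\operatorname{Var}W_j=\gamma(r_j),\qquad \operatorname{cov}(W_1,W_2)\le q/a,\qquad \operatorname{cov}(W_0,W_i)\ge\gamma(r_i).$$

Expanding $\operatorname{Var}\Xi$ and using $k_i\ge0$ finishes the proof. □

The exponential scale is standard for these copulas [GS09], and related covariance inequalities appear in [GS10]. The bound on $\rho_{12}$ is the Fréchet bound, which [Ms] also uses. The bound on $\rho_{0i}$ replaces its piecewise integrations.

It remains to compare with the bounds of [Ms]. Their auxiliary functions are $f_\kappa=\kappa f(\mu)$ and $f_\zeta=\zeta f(\lambda)$, where, for $r\in\{\lambda,\mu\}$,

$$f(r)=\begin{cases}\dfrac{q^2}{b(a+2q)},& r\ge\frac12,\\[2ex]\dfrac{qr^2}{b(a+r)}+\dfrac q{b-r}\Big[\dfrac q{a+2q+1-2r}-\dfrac{r^2}{a+r}\Big],& r<\frac12.\end{cases}$$

With the misprints listed in Remark 2 corrected, the bounds are

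$$\mathcal L=\frac{q^2}{b^2}\Big[\gamma(a)+\sum_ik_i^2\gamma(r_i)-2\sum_ik_i\frac{r_i^2-a}{2b-r_i}\Big]-2\sum_ik_if(r_i),$$

$$\mathcal U=\frac{q^2}{b^2}\Big[\gamma(a)+\sum_ik_i^2\gamma(r_i)-\sum_ik_i\{\gamma(r_i)+\gamma(r_i+a-1)\}+\frac{2\kappa\zeta q}a\Big].$$

**Theorem 1** (Theorem 2 of [Ms], corrected and sharpened)**.** *Assume Condition 1 and let $C$ be an extreme value copula. Then $\sqrt T(\hat\nu_T(\lambda)-\nu(\lambda))\rightsquigarrow\mathcal N(0,\sigma^2)$, and*

$$\mathcal L\le0\le\sigma^2\le\mathcal U^*\le\mathcal U.$$

*Proof.* Proposition 1 and Lemma 2 leave only the two outer inequalities. Since $\gamma$ is increasing and $a\le1$, we have $\mathcal U^*\le\mathcal U$.

For $\mathcal L$, let $r\in\{\lambda,\mu\}$, so that $r(1-r)=q$. Put $\delta=(1-2r)_+$ and $D=a+2q+\delta$. Over a common denominator, both cases of $f$ read

$$f(r)=\frac{q^2}{bD}\Big(1+\frac{r\delta}{b-ra}\Big).$$

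(For $r<\frac12$, use $q(a+r)-r^2D=r\delta(b-r)$, and then $rD+\delta b=b-ra+r\delta$ and $(1-r)(a+r)=b-ra$.) Since $a\ge r+\delta\ge\frac12$,

$$\frac{2b^2}{q^2}f(r)-1\ge\frac{a-\delta+2r\delta}D\ge\frac{r(1+2\delta)}{a+2q+\delta}\ge\frac r{a+2q}.$$

Also $2(r^2-a)/(2b-r)=\gamma(r)-1$. By (5), therefore,

$$\frac{b^2}{q^2}\mathcal L=\gamma(a)-\sum_ik_i(1-k_i)\gamma(r_i)-\sum_ik_i\Big(\frac{2b^2}{q^2}f(r_i)-1\Big)\le\gamma(a)-\frac a{a+2q}=0.\qquad\square$$

**Remark 2** (the statement as printed)**.** The formulas of [Ms] differ from $\mathcal L$ and $\mathcal U$ in three ways:

1. The first term is $1/(a+2q)$ instead of $\operatorname{Var}W_0=\gamma(a)=a/(a+2q)$.
2. The coefficient $\zeta$ of $\dot C_2$ is written as $\tilde\zeta=a+\lambda A'(\lambda)$.
3. One occurrence of $A(\lambda)$ in $\mathcal L$ is written $A(1-\lambda)$.

*The printed lower bound is false.* Take $\lambda=\frac12$ and the Gumbel copula, $A(w)=(w^\theta+(1-w)^\theta)^{1/\theta}$, with $\theta$ chosen so that $a=2^{1/\theta-1}=0.55$. Condition 1 holds, items 2 and 3 have no effect, and $\kappa=\zeta=a$. In units of $q^2/b^2$, the printed lower bound and $\mathcal U^*$ are respectively

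$$\frac{1-2a^2}{a+\frac12}-\frac{1-a}2>0.15\qquad\text{and}\qquad\frac a{a+\frac12}+a-1<0.08 .$$

*The printed upper bound is true.* Note that $\tilde\zeta=2a-\kappa\ge0$. In the same units, the printed bound therefore exceeds $\mathcal U^*$ by at least

$$\frac{1-a}{a+2q}+\big[(1-\tilde\zeta)^2-(1-\zeta)^2\big]\gamma(\lambda)+\frac{2\kappa q}a(\tilde\zeta-\zeta).$$

This quantity is nonnegative:

- If $\tilde\zeta\ge\zeta$, the third term is nonnegative. The first term dominates $(1-\zeta)^2\gamma(\lambda)$, because $\lambda(1-\zeta)\le1-a$ by (5) and $2b-\lambda\ge a+2q$.
- If $\tilde\zeta<\zeta$, the second term is nonnegative. The first term dominates the third in absolute value, because $\zeta-\tilde\zeta=\lambda\kappa+\mu\zeta-a\le1-a$ and $2q/a\le1/(2a)\le1/(a+2q)$.

The proof of Theorem 1 is complete. We close by showing that Lemma 1 also applies to the missing data setting of [Ms]. There $X_t$ is observed when $I_t=1$, and $Y_t$ is observed when $J_t=1$.

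**Condition 2.** *The pairs $(I_t,J_t)\in\{0,1\}^2$ are i.i.d. and independent of the sequence $(X_t,Y_t)$, and $p_{XY}=\mathbb E[I_1J_1]>0$. We write $p_X=\mathbb EI_1$ and $p_Y=\mathbb EJ_1$.*

Each empirical margin now uses all the observed values of its variable. The estimator $\hat\nu_T$ is the average of $\frac12|\hat S_t-\hat R_t|$ over the $N=\sum_tI_tJ_t$ complete pairs, defined arbitrarily if $N=0$. Put $\bar g_1=g_1-\mathbb Eg_1(S)$, $\bar g_2=g_2-\mathbb Eg_2(R)$ and

$$\psi_t(x,y)=\frac{I_tJ_t}{p_{XY}}\big(\tfrac12|x-y|-\nu(\lambda)\big)-\frac{I_t}{p_X}\bar g_1(x)-\frac{J_t}{p_Y}\bar g_2(y).$$

**Proposition 2.** *Under Conditions 1 and 2, $\sqrt T(\hat\nu_T(\lambda)-\nu(\lambda))\rightsquigarrow\mathcal N\big(0,\mathbb E[\psi_1(Z_1)^2]\big)$.*

*Proof.* Set $\hat S_t=S_t$ if $I_t=0$, and $\hat R_t=R_t$ if $J_t=0$. The Riemann sum bound of Proposition 1, applied to the observed values of each variable, gives

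$$\frac N{p_{XY}}(\hat\nu_T-\nu)=\sum_t\psi_t(\hat Z_t)+O(1).$$

The proof of Lemma 1 applies to $\psi_t$ with three changes.

- The Lipschitz constant is $1/p_{XY}$.
- In (3) and in the remainder term we condition on $(Z_1,I_1,J_1)$. The bound (3) holds with $K/\sqrt{p_{XY}}$ in place of $K$, because $\mathbb E[1/\sum_tI_t\mid I_1=1]\le1/(Tp_X)$, and likewise for $J$.
- In the linear term we condition on $(S_t,I_t)_{t\le T}$, which determines every $\hat S_t$. Since $\mathbb E[I_tJ_t\mid I_t]=I_tp_{XY}/p_X$, the derivative
$$\partial_1\psi_t(Z_t)=\frac{I_tJ_t}{p_{XY}}\big(1_{\{R_t<S_t\}}-\tfrac12\big)-\frac{I_t}{p_X}\big(\pi_1(S_t)-\tfrac12\big)$$
is centered given $(S_t,I_t)$. The second coordinate is symmetric.

We may thus replace $\hat Z_t$ by $Z_t$. The variables $\psi_t(Z_t)$ are i.i.d., bounded and centered, and $N/(Tp_{XY})\to1$ almost surely. The central limit theorem and Slutsky's lemma conclude. □

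**Remark 3.** Theorem 4 of [Ms] announces a missing data result for general scores, with an unfinished proof. Proposition 2 covers only the madogram score. Its limit includes the contribution of the marginal terms in $\frac12|x-y|=x\vee y-\frac x2-\frac y2$. That contribution is absent from the limit announced in [Ms], and present in [BDLT22, Theorem 1].
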